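\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Weak order equals strong order for one-step schemes under the $G$-expectation framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider controlled equations with smooth bounded coefficients, driven by a scalar $G$-Brownian motion $B$ with volatility bounds $\us<\os$. For every consistent one-step scheme that depends smoothly on finitely many iterated integrals, we prove that the weak order equals the strong order, and that randomization cannot raise it. Here the smooth costs may depend on the state, $B$ and $\qv$, errors are uniform in the initial time and state, and the running cost is integrated to a higher order, which is unnecessary if the equation has no $dt$ term. Apart from explicit degenerate cases, the Euler scheme therefore has order exactly $1/2$, and weak Taylor schemes lose half of their classical order. For uncontrolled equations without a $dt$ term and with $\us=0$, we also show that the weak error of an arbitrary approximation dominates its localized mean-square error. Finally, for an explicit equation and any $\us<\os$, no method based on equidistant samples of $(B,\qv)$ has weak order above $2$.

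\textbf{MSC-classification}. 65C30 (60H35 60G65 93E20)

\section{Introduction}

Peng's theory of $G$-expectation \cite{Peng} describes a noise $B$, the $G$-Brownian motion, whose volatility is only known to lie in an interval $[\us,\os]$. Control problems driven by this noise were studied by Hu et al.\ \cite{HJY}. We consider the system
\begin{equation}\label{sde}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dB_s+h(X_s,\alpha_s)\,d\qv_s
\end{equation}
and the value function $v$ obtained by maximizing the $G$-expectation $\hE$ of a terminal cost $g$ plus a running cost $f$. This function solves a fully nonlinear Hamilton--Jacobi--Bellman equation and usually has to be computed numerically.

In the classical setting, Krylov \cite{K99} proved the order $1/6$ for piecewise constant controls, and Jakobsen et al.\ \cite{JPR} raised it to $1/4$. Under $G$-expectation, Dolinsky \cite{Dol} treated path-dependent payoffs, and Hu and Jiang \cite{HJ} obtained the order $1/2$ for a scheme for backward equations. Rates in the central limit theorem and in related approximations are given in \cite{BJKL,HL,K20} and, for $\us>0$, in the recent paper of Song \cite{Song}.

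Our starting point is the work of Jiang \cite{Jiang}, where $v$ is approximated in three stages. Freezing the control on steps of length $\Delta$ gives $v_\Delta$. The Euler scheme with the increments $\Delta B$ and $\Delta\qv$ then gives $\bar v_\Delta$. Replacing these increments by classical random variables gives $\hat v_\Delta$. The total error is $O(\Delta^{1/6})$, or $O(\Delta^{1/4})$ under further moment conditions, and first order is observed in experiments with regular data. The Euler stage is controlled there by a strong estimate of order $1/2$. In the classical theory such an estimate is wasteful for smooth data: the Euler scheme has weak order $1$ \cite{TT}, and the Taylor scheme with iterated integrals of length at most $\beta$ has weak order $\beta$ \cite{KP}. We ask how much of this gain survives when $\us<\os$.

A small example shows the obstruction. Let $dX^1=dB$, $dX^2=X^1d\qv$, $g(x)=x_1^3-3x_2$ and $f=0$. Then $g(X)$ is a martingale for every volatility, so $v=g$. An Euler step changes $g$ by $(\Delta B)^3$ plus a martingale increment. Hence
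\[
\bar v_\Delta(0,x)-v(0,x)=T\,\hE[B_1^3]\,\sqrt\Delta ,
\]
and $\hE[B_1^3]>0$ \cite{Hu}. Since the exact problem is indifferent to the volatility, the volatility is free to exploit the local error.

In this paper we show that this happens for every scheme in a large class. Theorem \ref{main} treats equations with smooth bounded coefficients and consistent one-step schemes that are smooth in finitely many iterated integrals. If such a scheme has strong order $\gamma$, then there are smooth costs, depending on $(X,B,\qv)$, for which $v$ is smooth, a constant control is optimal, and the error is at least $c\Delta^\gamma$ at some grid time. The running cost is assumed to be integrated to an order above $\gamma$; for $b=0$ this is not needed. Adding independent randomness to the scheme does not help. In particular, the order $1/2$ of the Euler stage in \cite{Jiang} cannot be improved by any smoothness assumption.

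We then drop all structure from the approximation. For uncontrolled equations with $b=0$ and $\us=0$, Theorem \ref{arb} bounds the localized mean-square error of any approximation by its weak error, with the best exponent. For the equation $dX=\qv\,dB$ and any $\us<\os$, Theorem \ref{info} shows that every method using $N$ equidistant samples of $(B,\qv)$ has weak error at least $cN^{-2}$. Classically, one sample gives zero error for this equation.

These lower bounds concern methods driven by $B$ itself. They do not cover the third stage of \cite{Jiang}. Indeed, Example \ref{scalar} gives a smooth problem on which the trinomial and Gauss--Hermite schemes are more accurate than the Euler scheme from which they are derived.

The closest earlier result known to us is that of Fukasawa \cite{Fuk}, who showed that skewed increments along stopping-time partitions bias the limit law of discretization errors. The positivity of the odd moments of $B_1$ is due to Hu \cite{Hu}. Payoffs that solve a backward equation in the clock $\qv$ appear in Mykland \cite{Myk}, and information barriers for strong approximation go back to Clark and Cameron \cite{CC}. We also use Milstein's mean-square convergence argument \cite{MT} and the transformation of Doss \cite{Doss} and Sussmann \cite{Sus}. We know of no earlier result that bounds weak errors under $\hE$ from below by strong errors.

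Section 2 fixes the notation and proves a rigidity lemma for iterated integrals. Section 3 introduces the schemes and computes their local errors. Section 4 contains the three theorems, and Section 5 applies the first one to specific schemes. Theorem \ref{arb} is proved in the Appendix.

\section{Preliminaries}

Throughout, $0\le\us<\os<\infty$. Let $W$ be a scalar Brownian motion on the Wiener space, with completed natural filtration $(\mathcal F_t)$. Let $\Sigma$ be the set of progressively measurable processes with values in $[\us,\os]$. For $\theta\in\Sigma$, the symbol $\E^\theta$ denotes the expectation when $dB=\theta\,dW$ and $d\qv=\theta^2dt$.

\begin{theorem}[\cite{DHP}]
For every $\Xi\in L^1_G$, we have $\hE[\Xi]=\sup_{\theta\in\Sigma}\E^\theta[\Xi]$.
\end{theorem}

We take this formula as the definition of $\hE$ for other Borel functionals of $B$, which may also depend on auxiliary random variables independent of $W$. Under each $\theta$, the $G$-integrals are ordinary It\^o integrals. Given $\mathcal F_t$, the future of $\theta$ is again an admissible volatility, so estimates that are uniform in $\theta$ also hold conditionally.

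Put $\Lambda^0_t=t$, $\Lambda^1=B$ and $\Lambda^2=\qv$. For words $w$ in the letters $0,1,2$, define
\[
I_\emptyset=1,\qquad I_{wi}(s,t)=\int_s^tI_w(s,u)\,d\Lambda^i_u .
\]
The weight $\|w\|$ counts the letter $1$ once and the letters $0,2$ twice. For a random variable, $O(\Delta^s)$ means a bound in every $L^p$, $p<\infty$, that is uniform in $\theta$, the state and the control. Thus $I_w(0,\Delta)=O(\Delta^{\|w\|/2})$.

Let $\mathcal S_k$ be the linear span of the variables $\Delta^{(k-\|w\|)/2}I_w(0,\Delta)$ with $\|w\|\le k$. It\^o's product rule gives $\mathcal S_k\mathcal S_l\subset\mathcal S_{k+l}$. Brownian scaling identifies the volatilities on $[0,1]$ with those on $[0,\Delta]$. Under this identification, the law of $\Xi\in\mathcal S_k$ is that of $\Delta^{k/2}$ times its version with $\Delta=1$.

\begin{definition}
An element $\Xi\in\mathcal S_k$ is \emph{centred} if $\E^\theta[\Xi]=0$ for all $\theta\in\Sigma$. It is \emph{null} if $\E^\theta[\Xi^2]=0$ for all $\theta\in\Sigma$.
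\end{definition}

The next lemma is the point at which the theory departs from the classical one. It fails for $\us=\os>0$, as $\Xi=B_1^2-\qv_1$ shows.

\begin{lemma}\label{rigid}
Let $\Xi\in\mathcal S_k$ and $\Delta=1$. If $\Xi$ and $\Xi B_1$ are both centred, then $\Xi$ is null.
\end{lemma}

\begin{proof}
For any bounded progressively measurable real process $\vartheta$, let $\Xi(\vartheta)$ and $B_1(\vartheta)$ be computed with $dB=\vartheta\,dW$ and $d\qv=\vartheta^2dt$. Put $\theta^*=(\us+\os)/2$ and $\vartheta^\lambda=\theta^*+\lambda(\vartheta-\theta^*)$. Then $\Xi(\vartheta^\lambda)$ and $B_1(\vartheta^\lambda)$ are polynomials in $\lambda$ whose coefficients have all moments. Since $\vartheta^\lambda\in\Sigma$ for small $|\lambda|$, the polynomials $\E[\Xi(\vartheta^\lambda)]$ and $\E[\Xi(\vartheta^\lambda)B_1(\vartheta^\lambda)]$ vanish identically. At $\lambda=1$ we get
\begin{equation}\label{ext}
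\E[\Xi(\vartheta)]=\E[\Xi(\vartheta)B_1(\vartheta)]=0\quad\text{for every bounded }\vartheta .
\end{equation}

Fix a strictly positive $\theta\in\Sigma$, and let $B=\int\theta\,dW$. The variable $\Xi_t=\Xi(\theta1_{[0,t]})$ is $\mathcal F_t$-measurable, because after time $t$ only the $dt$ integrations act. For $D\in\mathcal F_t$, take $\vartheta=\theta(1_{[0,t]}+1_D1_{(t,1]})$. Then $\Xi(\vartheta)=1_D\Xi_1+1_{D^c}\Xi_t$, and likewise for $B_1(\vartheta)$. Comparing \eqref{ext} for $D$ and for the empty set shows that $\Xi_t$ and $\Xi_tB_t$ are martingales with mean zero.

Write $\Xi_t=\int_0^t\phi\,dW$. Since $\Xi_tB_t$ is a martingale, the bracket $\int_0^t\phi\theta\,ds$ vanishes. Hence $\phi=0$ and $\Xi(\theta)=0$. For a general $\theta\in\Sigma$, apply this to $\theta^\lambda$ with $0<\lambda<1$ and let $\lambda\to1$.
\end{proof}

\section{Discrete-time approximation}

\subsection{Formulation of the problem}

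Let $A\subset\R^d$ be compact. We call a function $\phi(\cdot,a)$ \emph{regular} if its spatial derivatives of all orders, including order zero, are bounded and jointly continuous, and $a\mapsto\phi(\cdot,a)$ is continuous in the supremum norm. We assume:

\begin{description}
\item[(A1)] The maps $b,\sigma,h:\R^m\times A\to\R^m$ are regular.
\end{description}

We adjoin the driving processes to the state and write $Z=(X,B,\qv)$, with generic point $z=(x,y,q)$. When $Z$ starts from $(t,z)$, its last two coordinates are $y+B_s-B_t$ and $q+\qv_s-\qv_t$. Let $\mathcal A$ be the set of $A$-valued controls in $M^2_G$. For regular costs $f(z,a)$ and $g(z)$, define
\[
v(t,z)=\sup_{\alpha\in\mathcal A}\hE\Big[g(Z_T)+\int_t^Tf(Z_s,\alpha_s)\,ds\Big].
\]
This problem satisfies the hypotheses of \cite{Jiang}. Let $\Delta=T/N$ and $t_n=n\Delta$. Let $\mathcal A_\Delta$ consist of the controls that take a value $a_i$ on each $[t_i,t_{i+1})$, and let $v_\Delta$ be the supremum over $\mathcal A_\Delta$. If $A$ is a singleton, then $v_\Delta=v$.

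For a constant control $a$, It\^o's formula reads $d\phi(Z)=\sum_{i=0}^2L^i_a\phi(Z)\,d\Lambda^i$, where
\begin{gather*}
L^0_a=b\cdot D_x,\qquad L^1_a=\sigma\cdot D_x+\partial_y,\qquad L^2_a=\partial_q+\cL_a,\\
\cL_a=h\cdot D_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top D_x^2)+\sigma\cdot D_x\partial_y+\tfrac12\partial_y^2 .
\end{gather*}
We omit $a$ when it is fixed. Put $L^w=L^{i_1}\cdots L^{i_p}$ for $w=i_1\cdots i_p$. Iterating It\^o's formula gives, for smooth $\phi$ with bounded derivatives and every $K$,
\begin{equation}\label{taylor}
\phi(Z_\Delta)=\sum_{\|w\|\le K}L^w\phi(z)\,I_w(0,\Delta)+O(\Delta^{(K+1)/2}).
\end{equation}

Let $P_s$ be the semigroup of the classical diffusion in $(x,y)$ with generator $\cL$. We use the following standard consequences of the smoothness of stochastic flows, which need no ellipticity. For $\varphi\in C_b^\infty$, the function $P_s\varphi$ is smooth in $(s,x,y)$, and $\partial_sP_s\varphi=\cL P_s\varphi=P_s\cL\varphi$. On bounded time intervals, each of its derivatives is bounded by $C\|\varphi\|_{C^k}$, where $k$ depends only on the order of the derivative.

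\subsection{One-step schemes}

Fix a finite set $\mathcal W$ of nonempty words, and let
\[
J_i=\big(\sqrt\Delta,\,(I_w(t_i,t_{i+1}))_{w\in\mathcal W}\big).
\]
Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ random vectors with all moments, independent of $W$. A one-step scheme is a recursion
\begin{equation}\label{scheme}
\bar X_{t_{i+1}}=\bar X_{t_i}+\Phi(\bar X_{t_i},a_i,\zeta_i,J_i).
\end{equation}
The coordinates $y$ and $q$ are updated exactly, which defines $\bar Z$. The scheme is \emph{randomized} if $\Phi$ depends on $\zeta$. Its \emph{average} $\Phi^\circ$ is obtained by integrating out $\zeta$.

\begin{description}
\item[(A2)] The map $\Phi$ is smooth in $J$ and vanishes at $J=0$. Each $J$-derivative is continuous in all variables and is bounded by a polynomial in $(\zeta,J)$, uniformly in $(x,a)$.
\end{description}

Consider one step from $x$ with constant control $a$. Split the local error as $\bar X_\Delta-X_\Delta=R+S$, where $R=x+\Phi^\circ-X_\Delta$ and $S=\Phi-\Phi^\circ$. Taylor's formula in $J$ and \eqref{taylor} give, for every $K$,
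\[
R=\sum_{k=1}^KR_k+O(\Delta^{(K+1)/2}),\qquad S=\sum_{k=1}^KS_k+O(\Delta^{(K+1)/2}).
\]
The components of $R_k$ and $S_k$ lie in $\mathcal S_k$. Their coefficients are bounded and continuous in $(x,a)$, with polynomial growth in $\zeta$ in the case of $S_k$. We call these terms null or centred if every component is so for every $(x,a)$ and almost every $\zeta$. Consistency means the following:

\begin{description}
\item[(A3)] $R_1$ and $S_1$ are null, and $R_2$ is centred.
\end{description}

\begin{definition}\label{order}
Let $\kappa$ be the least $k\ge3$ such that $R_{k-1}$ is not null or $R_k$ is not centred. Put $\gamma=\kappa/2-1$.
\end{definition}

Thus $R_k$ is null for $k\le\kappa-2$, and $R_{\kappa-1}$ is centred. When $\gamma<\infty$, it follows that
\begin{equation}\label{local}
R=O(\Delta^{\gamma+1/2}),\qquad\E^\theta[R]=O(\Delta^{\gamma+1}).
\end{equation}
We shall see that $\gamma$ is the exact strong order of the averaged scheme.

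The running cost over one step is replaced by a quadrature $Q_f(z,a,J)$. We say that it has order $\rho$ if, for each regular $f$,
\[
\E^\theta\Big[Q_f(z,a,J_0)-\int_0^\Delta f(Z_s,a)\,ds\Big]=O(\Delta^{1+\rho}).
\]
The rule $Q_f=f(z,a)\Delta$ of \cite{Jiang} has order $1$. By \eqref{taylor}, the rules $\sum_{\|w\|\le K}L^wf\,I_{w0}$ reach any order; we enlarge $\mathcal W$ as needed. The discrete value function is
\[
\bar v_\Delta(t_n,z)=\sup_{\alpha\in\mathcal A_\Delta}\hE\Big[g(\bar Z_T)+\sum_{i=n}^{N-1}Q_f(\bar Z_{t_i},a_i,J_i)\Big],\qquad\bar Z_{t_n}=z .
\]

\subsection{The local weak error}

Assume $\kappa<\infty$. Let $j$ be the least index for which $S_j$ is not null, with $j=\infty$ if there is none. Put $l=\min\{\kappa,2j\}$, so that $l\ge3$. For a volatility $\theta$ on $[0,1]$, and with $\Delta=1$, define the following bounded continuous functions of $(x,a)$:
\begin{gather*}
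p_0=\E^\theta[R_l],\qquad p_1=\E^\theta[R_{l-1}B_1],\\
p_2=\tfrac12(\sigma p_1^\top+p_1\sigma^\top)+\tfrac12\E^\theta[S_{l/2}S_{l/2}^\top].
\end{gather*}
Here $S_{l/2}=0$ if $l$ is odd. Set
\[
\mathcal Dg=p_0\cdot D_xg+p_1\cdot\partial_yD_xg+\operatorname{tr}(p_2D_x^2g).
\]

\begin{lemma}\label{lwe}
Assume \emph{(A1)--(A3)} and $\kappa<\infty$. Then:
\begin{description}
\item[(i)] for smooth $g$ with bounded derivatives, and with $\theta$ rescaled to $[0,\Delta]$,
\[
\E^\theta[g(\bar Z_\Delta)-g(Z_\Delta)]=\Delta^{l/2}\mathcal Dg(z)+O(\Delta^{(l+1)/2});
\]
\item[(ii)] there exist $x_0$, $a_0$ and $\theta$ for which $(p_0,p_1,p_2)\ne0$.
\end{description}
\end{lemma}

\begin{proof}
(i) Write $\approx$ for equality up to $O(\Delta^{(l+1)/2})$. We have $R=O(\Delta^{(l-1)/2})$ and $S=O(\Delta^{l/4})$. Expand $g$ in $x$ about $Z_\Delta$. Since $l\ge3$, the cubic remainder and the term quadratic in $R$ are negligible. The terms linear in $S$ vanish on integrating out $\zeta$. Hence
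\[
\E^\theta[g(\bar Z_\Delta)-g(Z_\Delta)]\approx\E^\theta[D_xg(Z_\Delta)\cdot R]+\tfrac12\E^\theta[S_{l/2}^\top D_x^2g(z)S_{l/2}].
\]
Now $R\approx R_{l-1}+R_l$, where $R_{l-1}$ is centred, and
\[
D_xg(Z_\Delta)=D_xg(z)+\big(D_x^2g\,\sigma+\partial_yD_xg\big)(z)\,B_\Delta+O(\Delta).
\]
Multiplying these expansions and rescaling proves (i).

(ii) Suppose that $l=\kappa$. If $R_\kappa$ is not centred, we can choose $p_0\ne0$. Otherwise $R_{\kappa-1}$ is centred but not null, and Lemma \ref{rigid} allows us to choose $p_1\ne0$. If $l<\kappa$, then $l=2j$ and $p_1=0$. In this case $\operatorname{tr}p_2=\frac12\E^\theta|S_j|^2$, which can be chosen positive.
\end{proof}

\section{Exact convergence rates and lower bounds}

Below, $C$ and $c$ denote positive constants that are independent of $\Delta$.

\subsection{One-step schemes}

\begin{theorem}\label{main}
Assume $\us<\os$, \emph{(A1)--(A3)} and $\gamma<\infty$.
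\begin{description}
\item[(i)] If the scheme is not randomized, then, uniformly in $\alpha\in\mathcal A_\Delta$ and in the starting point $(t_n,z)$,
\begin{equation}\label{strong}
\max_{n\le i\le N}\hE\big[|\bar X_{t_i}-X_{t_i}|^2\big]^{1/2}\le C\Delta^\gamma .
\end{equation}
For regular costs and a quadrature of order $\rho$, we also have
\[
|\bar v_\Delta(t_n,z)-v_\Delta(t_n,z)|\le C\Delta^{\min\{\gamma,\rho\}}.
\]
\item[(ii)] Whether or not the scheme is randomized, there are regular costs $f,g$ and a point $z_0$ with the following properties. We have $v=v_\Delta=g$, and a constant control is optimal. For every quadrature of order $\rho>\gamma$ and all small $\Delta$,
\begin{equation}\label{lower}
\max_n\big[\bar v_\Delta(t_n,z_0)-v(t_n,z_0)\big]\ge c\Delta^\gamma .
\end{equation}
\item[(iii)] If $b=0$, then \eqref{lower} also holds for a running cost $f=f(a)$, which is integrated exactly by $f(a)\Delta$. If moreover $A$ is a singleton, we can take $f=0$.
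\end{description}
\end{theorem}

\begin{proof}
(i) We follow Milstein's argument \cite{MT}, uniformly in $\theta$. Let $e_i=\bar X_{t_i}-X_{t_i}$, and let $Y$ be the exact solution restarted from $\bar Z_{t_i}$ at time $t_i$. Then $e_{i+1}=e_i+D^{(i)}+R^{(i)}$. Here $R^{(i)}$ is the local error, and $D^{(i)}$ is the difference between the $x$-increments of $Y$ and $Z$ over the step. Lipschitz continuity gives
\[
|\E^\theta[D^{(i)}\mid\mathcal F_{t_i}]|\le C\Delta|e_i|,\qquad\E^\theta[|D^{(i)}|^2\mid\mathcal F_{t_i}]\le C\Delta|e_i|^2 .
\]
Combining this with \eqref{local} and $2|e_i|\Delta^{\gamma+1}\le\Delta|e_i|^2+\Delta^{2\gamma+1}$, we obtain
\[
\E^\theta|e_{i+1}|^2\le(1+C\Delta)\E^\theta|e_i|^2+C\Delta^{2\gamma+1}.
\]
This proves \eqref{strong}. The mean of the $i$th quadrature differs from that of $\int_{t_i}^{t_{i+1}}f(Y_s,a_i)\,ds$ by $O(\Delta^{1+\rho})$. Also, $\E^\theta|Y_s-Z_s|\le C\E^\theta|e_i|$ on this step. Summing over $i$ gives
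\begin{equation}\label{sw}
|\bar v_\Delta-v_\Delta|\le C\sup_{\alpha,i}\hE[|e_i|^2]^{1/2}+C\Delta^\rho ,
\end{equation}
which completes (i).

(ii) Step 1. A terminal cost that detects the local error. Take $x_0,a_0,\theta$ from Lemma \ref{lwe}(ii), and put $z_0=(x_0,0,0)$. From now on, $\mathcal D$ and $P_s$ refer to $a_0$ and $\theta$. Choose $\varphi\in C_c^\infty(\R^{m+1})$ such that
\[
D_x\varphi=p_0,\qquad\partial_yD_x\varphi=p_1,\qquad D_x^2\varphi=p_2\qquad\text{at }(x_0,0).
\]
Then $\mathcal D\varphi(x_0,0)=|p_0|^2+|p_1|^2+|p_2|^2>0$. Fix $\varepsilon>0$ so small that $\mathcal DP_{4\varepsilon}\varphi(x_0,0)>0$.

Let $\chi$ be smooth, equal to $1$ on $[-2\varepsilon,2\varepsilon]$ and supported in $[-3\varepsilon,3\varepsilon]$. Choose $\lambda$ so that $\lambda'\in C_c^\infty(\R)$ vanishes on $[-\varepsilon,\varepsilon]$ and $\lambda'\ge\|\varphi\|_\infty|\chi'|$. Define
\[
g(x,y,q)=\chi(q)P_{4\varepsilon-q}\varphi(x,y)-\lambda(q).
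\]
Then $g\in C_b^\infty$ and $\mathcal Dg(z_0)>0$. Moreover,
\[
L^2_{a_0}g=\chi'P_{4\varepsilon-q}\varphi-\lambda'\le0,\qquad\text{with equality for }|q|\le\varepsilon .
\]

Step 2. The running cost and the exact value. Put
\begin{align*}
\omega(a)&=\|(L^0_a-L^0_{a_0})g\|_\infty+\os^2\|(L^2_a-L^2_{a_0})g\|_\infty,\\
f(z,a)&=-L^0_{a_0}g(z)-\us^2L^2_{a_0}g(z)-\omega(a).
\end{align*}
By (A1), $f$ is regular. For all $a\in A$ and $s\in[\us,\os]$,
\[
L^0_ag+s^2L^2_ag+f\le(s^2-\us^2)L^2_{a_0}g\le0 .
\]
Both inequalities are equalities for $a=a_0$ and $s=\us$. It\^o's formula therefore gives $v=v_\Delta=g$, and the control $a_0$ is optimal. Equality also holds for $a=a_0$, every $s$ and $|q|\le\varepsilon$. Consequently, for the control $a_0$ and every volatility,
\begin{equation}\label{indiff}
\E^\theta\Big[g(Z_\Delta)+\int_0^\Delta f(Z_s,a_0)\,ds\Big]=g(z)\qquad\text{if }0\le q\le\varepsilon-\os^2\Delta .
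\end{equation}

Step 3. Accumulation of the local errors. Fix $0<\delta\le\min\{T,\varepsilon/\os^2\}$, and choose $n$ with $\delta/2\le T-t_n\le\delta$. Start the scheme from $(t_n,z_0)$ with the control $a_0$. On each step, use the rescaled volatility $\theta$, computed from the increments of $W$ on that step. We write $\E$ for the resulting expectation. Then \eqref{indiff} applies on every step, and Lemma \ref{lwe}(i) gives
\[
\bar v_\Delta(t_n,z_0)-g(z_0)\ge\Delta^{l/2}\sum_{i=n}^{N-1}\E[\mathcal Dg(\bar Z_{t_i})]-C\Delta^{(l-1)/2}-C\Delta^\rho .
\]
The increments of $\bar Z$ have conditional means and second moments of order $\Delta$. Hence $\E|\bar Z_{t_i}-z_0|^2\le C\delta$. As $\mathcal Dg$ is bounded and continuous, we can fix $\delta$ so small that each term of the sum is at least $\mathcal Dg(z_0)/2$. There are at least $\delta/(2\Delta)$ terms, and $\rho>\gamma\ge l/2-1$. For small $\Delta$, the right-hand side is thus at least $c\Delta^{l/2-1}\ge c\Delta^\gamma$.

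(iii) Keep $g$ and take $f=-\omega(a)$. Since $L_a^0=0$, we have $s^2L^2_ag+f\le s^2L^2_{a_0}g\le0$, so $v\le g$. Identity \eqref{indiff} still holds, and Step 3 applies with no quadrature error.
\end{proof}

\begin{remark}
By \eqref{sw} and \eqref{lower}, the exponent in \eqref{strong} cannot be increased. Hence $\gamma$ is both the strong order and the weak order of a nonrandomized scheme. The weak order of a randomized scheme is at most the strong order of its average. Allowing the control or the volatility to observe the past values of $\zeta_i$ only increases $\bar v_\Delta$, so \eqref{lower} remains true in that case.
\end{remark}

\subsection{Arbitrary approximations}

We now allow memory, nonsmooth dependence and randomization. An \emph{approximation} is any $\R^m$-valued Borel function $F$ of the path of $B$ on $[0,T]$ and of a random variable $\zeta$ independent of $W$. For an uncontrolled equation started from $(x_0,0,0)$ at time $0$, put
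\[
\mathcal E_r(F)=\sup_{\|g\|_{C^r}\le1}\Big\{\hE[g(F,B_T,\qv_T)]-\hE[g(X_T,B_T,\qv_T)]\Big\},
\]
where $\|g\|_{C^r}$ is the largest supremum norm of a derivative of order $0,\dots,r$.

\begin{theorem}\label{arb}
Assume \emph{(A1)}, with $A$ a singleton, $b=0$ and $\us=0<\os$. For every integer $r\ge2$ and every $H>0$, there is a constant $C$ such that every approximation $F$ satisfies
\[
\hE\Big[\big(|F-X_T|^2\wedge1\big)1_{\{\max_{t\le T}|B_t|<H\}}\Big]\le C\,\mathcal E_r(F).
\]
The exponent $2$ on the left cannot be replaced by a smaller one.
\end{theorem}

The proof is given in the Appendix. In particular, under these assumptions, if $(F,B_T,\qv_T)$ and $(X_T,B_T,\qv_T)$ are identically distributed under $\hE$, then $F=X_T$ almost surely under every volatility.

The next result is an information barrier that also covers $\us>0$. Consider
\[
X_T=\int_0^T\qv_t\,dB_t,\qquad g_1=x,\qquad g_2=xy-\tfrac12q^2 .
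\]
The four payoffs $\pm g_1,\pm g_2$ all have exact value $0$, since $\E^\theta[X_T]=0$ and $\E^\theta[X_TB_T]=\frac12\E^\theta[\qv_T^2]$.

\begin{theorem}\label{info}
Let $\us<\os$ and $0=t_0<\dots<t_N=T$. Suppose that this grid is uniform or that $\us=0$. Let $F$ be a Borel function of $(B_{t_i},\qv_{t_i})_{i\le N}$ and $\zeta$, with $\hE[F^2]<\infty$. Then
\[
\max_{g\in\{\pm g_1,\pm g_2\}}\hE[g(F,B_T,\qv_T)]\ge cN^{-2},
\]
where $c>0$ depends only on $\us$, $\os$ and $T$.
\end{theorem}

\begin{proof}
Denote the maximum by $\mathcal E$. Let $[t_{k-1},t_k]$ be the last interval if the grid is uniform, and a longest interval otherwise. Its length is $\delta\ge T/N$; let $t'$ be its midpoint. For $j=1,2,3$, use the volatility $\os$ up to $t'$, then a constant volatility with total variance
\[
s_j=\tfrac\delta2\big(\us^2+\tfrac j3(\os^2-\us^2)\big)
\]
on $(t',t_k]$, and the volatility $0$ after $t_k$ if $k<N$. Let $U_j$ and $V_j$ be the resulting conditional expectations of $g_1(F,B_T,\qv_T)$ and $g_2(F,B_T,\qv_T)$ given $\mathcal F_{t'}$. The index $j$ may be chosen as an $\mathcal F_{t'}$-measurable variable. Hence $\E[\max_jU_j]\le\mathcal E$ and $\E[\min_jU_j]\ge-\mathcal E$, and the same holds for $V_j$. It follows that
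\begin{equation}\label{close}
\E|U_j-U_2|\le2\mathcal E,\qquad\E|V_j-V_2|\le2\mathcal E .
\end{equation}

Put $\eta=B_{t'}-B_{t_{k-1}}$. Given $\mathcal F_{t_{k-1}}$, the variable $F$ depends on the subsequent noise only through the sum of $\eta$ and an independent $N(0,s_j)$ variable. So $U_j$ is a Gaussian convolution, and is smooth in $\eta$. Differentiating the Gaussian kernel gives
\[
V_j=B_{t'}U_j+s_j\partial_\eta U_j-\tfrac12(\os^2t'+s_j)^2 .
\]
The numbers $s_j$ are equally spaced, so
\[
V_1-2V_2+V_3=\sum_{j=1,3}(B_{t'}+s_j\partial_\eta)(U_j-U_2)-(s_2-s_1)^2 .
\]
Multiply by $\psi=\chi(\eta/\sqrt\delta)1_{\{|B_{t_{k-1}}|\le1\}}$, where $\chi$ is a fixed smooth nonzero function with $0\le\chi\le1$ and support in $[-1,1]$. Then $\E\psi\ge c$, and $B_{t'}$ is bounded where $\psi\neq0$. Since $\eta\sim N(0,\os^2\delta/2)$, integration by parts gives
\[
|\E[\psi\,\partial_\eta(U_j-U_2)]|\le C\delta^{-1/2}\E|U_j-U_2| .
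\]
By \eqref{close}, we conclude that $(s_2-s_1)^2\le C\mathcal E$. Finally, $s_2-s_1=\delta(\os^2-\us^2)/6$.
\end{proof}

\begin{remark}
If $\us=\os$, take $F=\frac12\os^2TB_T+\os^3\sqrt{T^3/12}\,\zeta$ with $\zeta\sim N(0,1)$. This reproduces the law of $(X_T,B_T,\qv_T)$ exactly from one sample. We do not know whether the order $2$ can be attained for all smooth payoffs when $\us<\os$, or whether Theorem \ref{arb} extends to $\us>0$.
\end{remark}

\section{Examples}

We compute $\gamma$ for several schemes. Weak orders are understood as in Theorem \ref{main}, and coefficients are evaluated at the current state and control.

\begin{example}[Euler and Milstein schemes]\label{euler}\upshape
The Euler scheme of \cite{Jiang} is $\Phi=b\Delta+\sigma\Delta B+h\Delta\qv$. By \eqref{taylor},
\begin{align*}
-R_2&=L^1\sigma\,I_{11},\\
-R_3&=L^1b\,I_{10}+L^0\sigma\,I_{01}+L^1h\,I_{12}+L^2\sigma\,I_{21}+L^1L^1\sigma\,I_{111}.
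\end{align*}
All these integrals are centred except $I_{12}$. To see that $I_{12}$ is not, take $\theta=\os$ on $[0,\frac12]$. Afterwards, keep $\os$ if $B_{1/2}>0$ and switch to $\us$ otherwise. Then
\begin{equation}\label{skew}
\E^\theta[I_{12}(0,1)]=\tfrac13\E^\theta[B_1^3]=\frac{\os(\os^2-\us^2)}{4\sqrt\pi}>0 .
\end{equation}
Thus $\gamma=1/2$, unless both $(D_x\sigma)\sigma$ and $(D_xh)\sigma$ vanish identically. The quadrature $f\Delta$ has order $1>1/2$, so Theorem \ref{main} applies to exactly the value function $\bar v_\Delta$ of \cite{Jiang}.

The Milstein scheme adds $L^1\sigma\,I_{11}$. It still has order $1/2$ unless $(D_xh)\sigma\equiv0$. One more term restores first order:
\begin{equation}\label{corr}
\Phi=b\Delta+\sigma\Delta B+h\Delta\qv+\tfrac12L^1\sigma\big((\Delta B)^2-\Delta\qv\big)+L^1h\,\Delta B\,\Delta\qv .
\end{equation}
Indeed, $\Delta B\,\Delta\qv=I_{12}+I_{21}$. So $R_2$ is null, $R_3$ is centred, and $\gamma\ge1$.
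\end{example}

\begin{example}[Schemes using only increments]\upshape
Let $b=0$, and suppose that $L^1h\ne L^2\sigma$ at some $(x,a)$. Let $\Phi$ satisfy (A2)--(A3) and use only $\sqrt\Delta$, $\Delta B$, $\Delta\qv$ and $\zeta$. For $\theta=\os$ and $\Delta=1$, the term $R_3$ is a function of $B_1$ minus
\[
\os^2(L^1h-L^2\sigma)\int_0^1B_t\,dt .
\]
This integral is not a function of $B_1$. Hence $R_3$ is not null, and $\gamma\le1$. By Theorem \ref{main}(iii), no such scheme has weak order above $1$, and \eqref{corr} is optimal among them. In the classical theory with scalar noise, increments alone give weak order $2$ \cite[Section 14.2]{KP}.
\end{example}

\begin{example}[Weak Taylor schemes]\upshape
Let $\Phi$ consist of the terms of the expansion \eqref{taylor} of $X_\Delta-x$ whose words have length $1,\dots,\beta$. For $\us=\os$, this scheme has weak order $\beta$ \cite[Section 14.5]{KP}. Every omitted word has weight at least $\beta+1$, with equality only for the word $1\cdots1$ of length $\beta+1$. Its integral is centred and not null. Unless $(L^1)^\beta\sigma\equiv0$, we get $\kappa=\beta+2$. For $\us<\os$, the order is therefore exactly $\beta/2$.
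\end{example}

\begin{example}[A scalar problem]\label{scalar}\upshape
The loss of order can occur without enlarging the state and with a nondegenerate diffusion. Take $m=1$, $b=0$, $\sigma=1$, $f=0$ and
\[
h(x)=\frac{\sin x}{4+2\cos x},\qquad g(x)=2x+\sin x .
\]
Then $hg'+\frac12g''=0$, so $v=g$. For the Euler scheme, $R_2=0$ and $R_3=-h'I_{12}$. Lemma \ref{lwe} applies with
\[
\mathcal Dg=-g'h'\,\E^\theta[I_{12}(0,1)],\qquad g'h'=\frac{1+2\cos x}{4+2\cos x}.
\]
Replacing $W$ by $-W$ in the volatility of \eqref{skew} reverses the sign of $\E^\theta[I_{12}]$. Choosing this sign at each step according to $\bar X_{t_i}$, we obtain
\[
\bar v_\Delta(0,0)-v(0,0)\ge c\Delta^{3/2}\sum_{i=0}^{N-1}\E\big|(g'h')(\bar X_{t_i})\big|-C\Delta .
\]
Since $(g'h')(0)=1/2$ and $\E|\bar X_{t_i}|^2\le Ct_i$, the right-hand side is at least $c\sqrt\Delta$ for small $\Delta$.

Now consider the trinomial scheme (with $\os\le1$) and the Gauss--Hermite scheme of \cite{Jiang}. Both have the form
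\[
\hat v_\Delta(t_n,x)=\sup_{\xi\in\Theta}\E\big[\hat v_\Delta(t_{n+1},x+\sqrt\Delta\,\xi+h(x)\Delta\xi^2)\big],
\]
where the variables $\xi\in\Theta$ are symmetric and uniformly bounded. Taylor's formula gives $\E[g(x+\sqrt\Delta\,\xi+h\Delta\xi^2)]=g(x)+O(\Delta^2)$. By monotonicity, $|\hat v_\Delta-v|\le C\Delta$. Thus $\bar v_\Delta-v$ and $\hat v_\Delta-\bar v_\Delta$ both have exact order $1/2$ at $(0,0)$, and their leading parts cancel. Estimating these two differences separately, as in \cite{Jiang}, cannot give an order above $1/2$, even for analytic data.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{arb}]
Write $\mathcal E=\mathcal E_r(F)$ and $\bar q=\os^2T$. Fix $\theta\in\Sigma$, and write $\E=\E^\theta$ and $q_t=\qv_t$. We may set $\theta=0$ after $|B|$ first reaches $H$, since this changes nothing on the event $\{\max|B|<H\}$. It then suffices to prove $\E[|F-X_T|^2\wedge1]\le C\mathcal E$. The constants $C$ and $k$ below do not depend on $F$, $\theta$ or $\varphi$. Put
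\[
F_t=F(B_{\cdot\wedge t},\zeta),\qquad V_t=(F_t,B_t).
\]
These processes are jointly measurable. For any $(\mathcal F_t)$-stopping time $\tau\le T$, we have $\theta1_{[0,\tau]}\in\Sigma$, because $\us=0$. Therefore
\begin{equation}\label{stop}
\E[g(V_\tau,q_\tau)]\le\hE[g(Z_T)]+\mathcal E\|g\|_{C^r}.
\end{equation}

Step 1. Testing with the semigroup. Let $\varphi\in C_b^\infty(\R^{m+1})$ and $0\le s\le\bar q$. Define $g=P_{s-q}\varphi$ for $q\le s$, and
\[
g=\sum_{i=0}^r\frac{(s-q)^i}{i!}\cL^i\varphi-\|\cL^{r+1}\varphi\|_\infty\frac{(q-s)^{r+1}}{(r+1)!}\qquad\text{for }q>s .
\]
Then $g\in C^r$ and $(\partial_q+\cL)g\le0$. Multiply $g$ by a fixed cutoff in $q$ that equals $1$ near $[0,\bar q]$. We then have $\|g\|_{C^r}\le C\|\varphi\|_{C^k}$, and It\^o's formula gives $\hE[g(Z_T)]\le P_s\varphi(x_0,0)$. Applying \eqref{stop} to the functions built from $\varphi$ and from $-\varphi$, we get
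\begin{equation}\label{semi}
\big|\E[P_{s-q_\tau}\varphi(V_\tau)]-P_s\varphi(x_0,0)\big|\le C\mathcal E\|\varphi\|_{C^k}\qquad\text{whenever }q_\tau\le s .
\end{equation}

Step 2. An approximate product rule. Put
\[
M_t=\varphi(V_t)-\varphi(x_0,0)-\int_0^t\cL\varphi(V_u)\,dq_u .
\]
For a stopping time $\tau\le T$, let $\tau_s=\tau\wedge\inf\{t:q_t\ge s\}$, so that $q_{\tau_s}=s\wedge q_\tau$. We change variables in the integral, and use
\[
\varphi=P_{\bar q-q_\tau}\varphi-\int_{q_\tau}^{\bar q}P_{s-q_\tau}\cL\varphi\,ds .
\]
This gives
\[
M_\tau+\varphi(x_0,0)=P_{\bar q-q_\tau}\varphi(V_\tau)-\int_0^{\bar q}P_{s-q_{\tau_s}}\cL\varphi(V_{\tau_s})\,ds .
\]
Apply \eqref{semi} to each term on the right. The main terms add up to $\varphi(x_0,0)$. After increasing $k$ by $2$, we obtain $|\E M_\tau|\le C\mathcal E\|\varphi\|_{C^k}$.

Taking $\tau=t1_D+u1_{D^c}$ with $u\le t$ and $D\in\mathcal F_u$, and also $\tau=u$, we deduce that
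\[
\E\big|\E[M_t-M_u\mid\mathcal F_u]\big|\le C\mathcal E\|\varphi\|_{C^k}.
\]
Let $\eta$ be an $(\mathcal F_t)$-adapted absolutely continuous process, with $\eta_0$ a constant of modulus one and $\dot\eta$ bounded. Integration by parts gives
\begin{multline}\label{prod}
\eta_t\varphi(V_t)-\eta_0\varphi(x_0,0)-\int_0^t\dot\eta_u\varphi(V_u)\,du-\int_0^t\eta_u\cL\varphi(V_u)\,dq_u\\
=\eta_0M_t+\int_0^t\dot\eta_u(M_t-M_u)\,du .
\end{multline}
The expectation of \eqref{prod} is thus at most $C\mathcal E(1+\|\dot\eta\|_\infty)\|\varphi\|_{C^k}$ in modulus. The same holds for complex $\varphi$ and $\eta$.

Step 3. Comparison with the solution. Following \cite{Doss,Sus}, let $\Psi(x,y)$ be the flow of the vector field $\sigma$, started from $x$ and evaluated at time $-y$. Then $L^1\Psi=0$. Put $\mu=\cL\Psi$. For $|y|\le H+1$, all derivatives of $\Psi$ of positive order are bounded, and $\Psi(\cdot,y)$ has a uniformly Lipschitz inverse. On this set, $\mu$ is bounded and Lipschitz in $x$. The process $Y_t=\Psi(X_t,B_t)$ satisfies $dY_t=\mu(X_t,B_t)\,dq_t$. Put $e_t=\Psi(F_t,B_t)-Y_t$.

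For $\xi\in\R^m$, use \eqref{prod} with
\[
\eta_t=\exp(-\mathrm i\xi\cdot Y_t),\qquad\varphi=\chi(y)\exp(\mathrm i\xi\cdot\Psi),
\]
where $\chi$ is smooth, equals $1$ near $[-H,H]$ and is supported in $[-H-1,H+1]$. Since $L^1\Psi=0$, we have $\cL\varphi=\mathrm i(\xi\cdot\mu)\varphi$ for $|y|\le H$. Writing $m_u=\mu(F_u,B_u)-\mu(X_u,B_u)$, we obtain
\[
\Big|\E\exp(\mathrm i\xi\cdot e_t)-1-\E\int_0^t\mathrm i(\xi\cdot m_u)\exp(\mathrm i\xi\cdot e_u)\,dq_u\Big|\le C\mathcal E(1+|\xi|)^{k+1}.
\]
Integrate over $\xi$ with respect to the standard Gaussian measure. With $d(t)=\E[1-\exp(-|e_t|^2/2)]$, this gives
\[
d(t)\le\E\int_0^t(e_u\cdot m_u)\exp(-|e_u|^2/2)\,dq_u+C\mathcal E .
\]
We have $|m_u|\le C|F_u-X_u|\le C|e_u|$, and $s\exp(-s)\le1-\exp(-s)$ for $s\ge0$. Hence $d(t)\le C\int_0^td(u)\,du+C\mathcal E$. Gronwall's lemma yields $d(T)\le C\mathcal E$. The estimate follows, because $\E[|F-X_T|^2\wedge1]\le Cd(T)$.

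Step 4. Sharpness. Let $F$ be obtained by adding $\lambda\zeta$ to the first coordinate of $X_T$, where $\zeta$ is a fair sign and $0<\lambda<1$. Taylor's formula gives $\mathcal E_r(F)\le\lambda^2/2$. On the other hand, $|F-X_T|=\lambda$, and the event $\{\max|B|<H\}$ has probability one for $\theta=0$. Letting $\lambda\to0$ excludes every exponent below $2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJKL} J. Blessing, L. Jiang, M. Kupper and G. Liang, Convergence rates for Chernoff-type approximations of convex monotone semigroups, arXiv:2310.09830.
\bibitem{CC} J. M. C. Clark and R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, Lecture Notes in Control and Inform. Sci. 25, Springer, 1980, 162--171.
\bibitem{DHP} L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.
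\bibitem{Dol} Y. Dolinsky, Numerical schemes for $G$-expectations, Electron. J. Probab. 17 (2012).
\bibitem{Doss} H. Doss, Liens entre \'equations diff\'erentielles stochastiques et ordinaires, Ann. Inst. H. Poincar\'e B 13 (1977), 99--125.
\bibitem{Fuk} M. Fukasawa, Discretization error of stochastic integrals, Ann. Appl. Probab. 21 (2011), 1436--1465.
\bibitem{Hu} M. Hu, Explicit solutions of $G$-heat equation with a class of initial conditions by $G$-Brownian motion, arXiv:0907.2748.
\bibitem{HJY} M. Hu, S. Ji and S. Yang, A stochastic recursive optimal control problem under the $G$-expectation framework, Appl. Math. Optim. 70 (2014), 253--278.
\bibitem{HJ} M. Hu and L. Jiang, Numerical schemes for backward stochastic differential equations driven by $G$-Brownian motion, arXiv:1911.13070.
\bibitem{HL} S. Huang and G. Liang, A monotone scheme for $G$-equations with application to the explicit convergence rate of robust central limit theorem, arXiv:1904.07184.
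\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, Electron. Commun. Probab. 24 (2019).
\bibitem{Jiang} L. Jiang, Discrete-time approximation for stochastic optimal control problems under the $G$-expectation framework, arXiv:2104.02268.
\bibitem{KP} P. E. Kloeden and E. Platen, Numerical Solution of Stochastic Differential Equations, Springer, 1992.
\bibitem{K99} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4 (1999), 1--19.
\bibitem{K20} N. V. Krylov, On Shige Peng's central limit theorem, Stochastic Process. Appl. 130 (2020), 1426--1434.
\bibitem{MT} G. N. Milstein and M. V. Tretyakov, Stochastic Numerics for Mathematical Physics, Springer, 2004.
\bibitem{Myk} P. A. Mykland, Conservative delta hedging, Ann. Appl. Probab. 10 (2000), 664--683.
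\bibitem{Peng} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.
\bibitem{Song} Y. Song, A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem, arXiv:2610.15419.
\bibitem{Sus} H. J. Sussmann, On the gap between deterministic and stochastic ordinary differential equations, Ann. Probab. 6 (1978), 19--41.
\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, Stochastic Anal. Appl. 8 (1990), 483--509.
\end{thebibliography}

\end{document}
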